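\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\corr}{\mathrm{cor}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hc}{\hat c}

\title{Minimax estimation of construct correlations in path analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cook and Forzani showed that the correlation between the two constructs of a
reflexive path model is identifiable, up to sign, when each block of indicators
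has one error covariance known to be zero. We determine how accurately it can be
estimated. Under mild conditions on the signal we find the minimax risk, up to
constants, for any pattern of presumed zeros, with unequal loadings and possibly
many more indicators than observations. A fixed number of the presumed zeros may
be false. The pattern enters through a weighted vertex cover problem. The result
gives necessary and sufficient conditions for identification, consistency and
$\sqrt n$-consistency, and the risk is attained by an estimator built from
partial least squares weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

A path diagram ties concepts that cannot be observed to indicators that can, and
a common aim is to estimate the correlation $\rho$ between two of the concepts.
Structural equation modeling (SEM) does this by declaring some error covariances
to be zero. Partial least squares (PLS) forms composites and relies on having
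enough indicators to make the errors negligible.

Cook and Forzani (2020) compared these approaches in one Gaussian model and
reached three conclusions. With unrestricted error covariances within blocks,
$|\rho|$ is not identifiable (their Proposition 3.1). It is identifiable if each
block has one known zero covariance between the errors of two indicators with
nonzero loadings (their Proposition 4.1). And the first canonical correlation
approaches $|\rho|$ as the sums of squared loadings diverge (their Section 5).
They left open whether PLS can help to estimate $|\rho|$ itself. These are
population statements. They do not say what can be learned from $n$ observations,
how one pattern of zeros compares with another, or what happens when a declared
zero is false.

We replace the three statements by one finite-sample theorem. Under the
conditions of Section~\ref{sec:model}, the minimax mean squared error for
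$|\rho|$ is of exact order
\begin{equation}\label{rate}
R=\frac1n+\frac1{\lambda_X^2+n\Gamma_X}+\frac1{\lambda_Y^2+n\Gamma_Y}.
\end{equation}
Here $\lambda$ is the size of a block's sum of squared loadings, and $\Gamma$ is
the value of a covering problem on its graph of presumed zeros. The earlier
conclusions correspond to $\Gamma=0$, to $\Gamma>0$ and to $\lambda\to\infty$.
No logarithmic factor separates our upper and lower bounds, and the constants do
not depend on the dimensions or on the graphs.

\subsection{Earlier work}

Identification in this setting has a long history. Wegelin and Richardson (2001)
found the set of values of $\rho$ compatible with the data when the errors are
unrestricted within blocks. Reilly (1995) gave a rank rule for models with one
loading per indicator, and Stanghellini (1997) and Vicard (2000) gave graphical
conditions for one factor with correlated errors. More recent criteria are due to
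Bee, Koch and Eid (2023) and Sturma et al.\ (2025). The effect of adding
indicators is the consistency at large of Hui and Wold (1982). None of these
results gives a finite-sample risk.

The estimators closest to ours are the consistent PLS of Dijkstra and Henseler
(2015) and its modification by Rademaker, Schuberth and Dijkstra (2019), which
corrects for attenuation using only pairs with uncorrelated errors. The ratio in
(\ref{ratio}) below is a version of their idea. Their consistency theory holds
the number of indicators fixed. In high dimensions, Mergny and Zdeborov\'a (2025)
and Du, Hu and Lepsveridze (2026) study spectral methods for two correlated views
with isotropic noise, where the confounding of loadings with error covariances
does not arise. Farn\`e (2026) uses pairs declared to be unlinked for a different
purpose, the detection of a factor. Our use of a median to guard against false
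restrictions follows the majority rule for invalid instruments (Han, 2008; Kang
et al., 2016). To our knowledge the rate (\ref{rate}), the weights that attain it
and the matching lower bound are new.

\subsection{Outline}

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the
theorem. Its consequences for SEM and for bias are in Sections~\ref{sec:sem} and
\ref{sec:bias}. The estimator is constructed in Section~\ref{sec:pls}. Examples
follow in Section~\ref{sec:examples} and a commentary in
Section~\ref{sec:comments}. Proofs are in the appendices.

\section{A reflexive path model with presumed zeros}\label{sec:model}

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^r$,
where
\begin{equation}\label{model}
X=a\xi+\epsilon_X,\qquad Y=b\eta+\epsilon_Y,\qquad
\epsilon_X\sim N(0,\Psi_X),\quad \epsilon_Y\sim N(0,\Psi_Y).
\end{equation}
The constructs $(\xi,\eta)$ are bivariate normal with zero means, unit variances
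and correlation $\rho$, and $(\xi,\eta)$, $\epsilon_X$, $\epsilon_Y$ are
independent. This is the model of Cook and Forzani under their marginal
constraints. Unknown means can be removed by orthogonal contrasts at the cost of
one observation.

Fix $K\ge2$. We describe the $X$ block and omit its subscript. The $Y$ block is
described in the same way, with its own ingredients. A block is specified by
\begin{itemize}
\item a \emph{profile} $\tau\in[0,\infty)^p$, giving the orders of magnitude of
the loadings;
\item a set $P$ of \emph{keyed} indicators, whose loadings have known sign;
\item a set $Z$ of unordered pairs of distinct indicators, the \emph{presumed
zeros};
\item an integer $k\ge0$, the number of presumed zeros that may be false.
\end{itemize}
The parameter space $\mathcal M$ consists of all models (\ref{model}) with
$1/K\le|\rho|\le1$ in which each block satisfies
\begin{gather*}
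\tau_i/K\le|a_i|\le K\tau_i\ \text{ for all }i,\qquad
a_i\ge0\ \text{ for }i\in P,\qquad K^{-1}I\le\Psi\le KI,\\
\Psi_{ij}=0\ \text{ for all but at most $k$ pairs }\{i,j\}\in Z.
\end{gather*}
The locations of the false zeros are unknown. The usual SEM model has $k=0$ and
$Z$ equal to the set of all pairs. The unrestricted model has $Z=\emptyset$.

Put $\lambda=\sum_i\tau_i^2$ and define the \emph{effective squared loadings}
\[
\alpha_i=\tau_i^2\quad(i\in P),\qquad
\alpha_i=\min(\tau_i^2,\,n\tau_i^4)\quad(i\notin P).
\]
An unkeyed indicator is thus discounted when its loading is too small for its
sign to be estimated. For a set of pairs $Z'$ let
\begin{equation}\label{gamma}
\gamma(Z')=\min_{S\subseteq\{1,\dots,p\}}\Bigl\{\sum_{i\in S}\alpha_i+
\sum_{\{i,j\}\in Z':\ i,j\notin S}\alpha_i\alpha_j\Bigr\},\qquad
\Gamma=\min_{F\subseteq Z,\ |F|\le2k}\gamma(Z\setminus F).
\end{equation}
This is a vertex cover problem in which vertex $i$ costs $\alpha_i$ and an edge
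may be left uncovered at the price $\alpha_i\alpha_j$. It measures the cheapest
way of disguising a change in $\rho$. One can alter the covariances of the
indicators in $S$ with the other block, and alter the covariances of the
uncovered pairs within the block.

For the upper bound we impose two conditions on each block. In the first,
$L_0\ge1$ is a sufficiently large constant that depends only on $K$.
\begin{itemize}
\item[(C1)] Either $\sum_{i\in P}\tau_i^2\ge1/K$ or $\sum_{i\notin P}\alpha_i\ge L_0$.
\item[(C2)] The number $p_0$ of unkeyed indicators is at most $Kn^{3/2}\lambda$.
\end{itemize}
Condition (C1) implies $\lambda\ge1/K$. It holds if the block has one marker
indicator with $\tau_i^2\ge1/K$, since the sign of a construct is arbitrary and
one indicator can always be keyed. Condition (C2) allows $p\gg n$. When all
indicators are keyed, the two conditions say only that $\lambda\ge1/K$.

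We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the
Frobenius norm. Unless stated otherwise, the positive constants $c,C$ and those
implicit in $\lesssim$ and $\asymp$ depend only on $K$, $k_X$ and $k_Y$.

\section{Minimax risk}\label{sec:main}

Let $\mathcal R=\inf_{\hat\rho}\sup_{\mathcal M}\E(\hat\rho-|\rho|)^2$, where the
infimum is over all estimators.

\begin{theorem}\label{thm}
If both blocks satisfy (C1) and (C2), then for every $n$
\[
c\,R\le\mathcal R\le C\,R,
\]
with $R$ as in (\ref{rate}). The lower bound requires only that
$\lambda_X,\lambda_Y\ge1/K$.
\end{theorem}

The following is immediate.

\begin{cor}\label{cor:cons}
Consider a sequence of specifications satisfying (C1) and (C2), with
$n\to\infty$ and $K,k_X,k_Y$ fixed. Then $\mathcal R\to0$ if and only if
$\lambda^2+n\Gamma\to\infty$ in both blocks, and $\mathcal R=O(1/n)$ if and only
if $\lambda^2/n+\Gamma$ stays bounded away from zero in both blocks.
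\end{cor}

\section{SEM}\label{sec:sem}

Holding the specification fixed and letting $n$ grow gives an exact
identification rule.

\begin{cor}\label{cor:id}
Suppose that $\sum_{i\in P}\tau_i^2\ge1/K$ in both blocks. Then $|\rho|$ is
identifiable on $\mathcal M$ if and only if, in each block, $Z$ contains at least
$2k+1$ pairs with $\tau_i\tau_j>0$.
\end{cor}

For $k=0$, sufficiency is the conclusion about $\rho$ that Cook and Forzani draw
from their Proposition 4.1. For $k\ge1$ no particular covariance needs to be
known to vanish. When the loadings are bounded away from zero, $k$ may even be a
fixed fraction of $|Z|$.

\begin{prop}\label{prop:many}
Suppose that each block satisfies (C1), has $\tau_i\ge1/K$ for all $i$, and has
$Z\neq\emptyset$ and $k\le(1/2-\beta)|Z|$ for some $\beta>0$. Then
$\mathcal R\le C/(\beta n)$, where $C$ depends only on $K$.
\end{prop}

With equal loadings, $\Gamma$ is a count. Let $\nu_d(Z)$ be the largest number of
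pairs that can be chosen from $Z$ with no indicator used more than $d$ times.

\begin{prop}\label{prop:equal}
If $k=0$ and $\alpha_i=\alpha\in(0,1]$ for all $i$, then
$\alpha^2\nu_d(Z)\le\Gamma\le5\alpha^2\nu_d(Z)$ with $d=\lfloor1/\alpha\rfloor$.
\end{prop}

So each indicator can make use of about $1/\alpha$ zeros. Further zeros attached
to it do not improve the rate.

\section{Bias}\label{sec:bias}

Cook and Forzani showed that the first population canonical correlation is
\[
|\rho|\Bigl\{\frac{H_X}{1+H_X}\cdot\frac{H_Y}{1+H_Y}\Bigr\}^{1/2},\qquad
H_X=a^T\Psi_X^{-1}a,\quad H_Y=b^T\Psi_Y^{-1}b.
\]
On $\mathcal M$, with $\lambda_X,\lambda_Y\ge1/K$, it falls short of $|\rho|$ by
an amount of order $1/\lambda_X+1/\lambda_Y$. With no presumed zeros,
Theorem~\ref{thm} gives $\mathcal R\asymp n^{-1}+\lambda_X^{-2}+\lambda_Y^{-2}$.
No estimator can therefore reduce the order of this bias, and the divergence
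required for consistency at large is necessary. The theorem also shows that this
accuracy can be reached when $p+r>n$, where the first sample canonical
correlation equals one.

\section{PLS}\label{sec:pls}

The constants in the lemmas of this section depend only on $K$. We may assume
$n\ge12$, since otherwise the upper bounds are trivial. Divide the data into six
parts, numbered $0,\dots,5$, of size $m=\lfloor n/6\rfloor$.

\subsection{Composites}

We first need, in each block, a composite that is appreciably correlated with its
construct.

\begin{lemma}\label{lem:pilot}
Under (C1), one can compute from part $0$ a unit vector $u$ such that
$|u^Ta|\ge c$ with probability at least $1-C/n$.
\end{lemma}

Let $v$ be the corresponding vector for $Y$, and put $U=u^TX$ and $V=v^TY$. For
the rest of this section we condition on part $0$ and assume that
$|u^Ta|,|v^Tb|\ge c$. Define
\[
\theta_X=\corr^2(\xi,V),\qquad\theta_Y=\corr^2(U,\eta),\qquad
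\theta_0=\corr^2(U,V).
\]
Model (\ref{model}) gives $\theta_X=\rho^2\corr^2(\eta,V)$,
$\theta_Y=\rho^2\corr^2(\xi,U)$ and
$\theta_0=\rho^2\corr^2(\xi,U)\corr^2(\eta,V)$. Hence
\begin{equation}\label{three}
\rho^2=\theta_X\theta_Y/\theta_0,
\end{equation}
and all three quantities lie in $[c_0,1]$ for some $c_0>0$ depending only on $K$.
A squared sample correlation estimates $\theta_0$. By symmetry it remains to
estimate $\theta=\theta_X$.

Let $\bX_l$ and $\bV_l$ hold the observations on $X$ and $V$ in part $l$. Put
\[
\hc_l=\frac{\bX_l^T\bV_l}{\sqrt m\,\|\bV_l\|}\quad(l=1,\dots,4),\qquad
\hat\Sigma=\frac{\bX_5^T\bX_5}{m}.
\]
Up to scale, $\hc_l$ is the first PLS weight vector for the regression of $V$ on
$X$. For a symmetric matrix $W$ computed from parts $1$ and $2$, define
\begin{equation}\label{ratio}
\hat\theta(W)=\frac{\hc_3^TW\hc_4}{\tr(W\hat\Sigma)},
\quad\text{truncated to }[c_0,1],
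\end{equation}
with $\hat\theta(W)=1$ if the denominator vanishes.

\begin{lemma}\label{lem:ratio}
For every $h_0>0$,
\[
\E\{\hat\theta(W)-\theta\}^2\le\Pr(|a^TWa|<h_0)+\frac Cn+
\frac C{h_0^2}\,\E\Bigl\{\tr^2(W\Psi)+\frac{\|Wa\|^2+\|W\|_F^2}{n}\Bigr\}.
\]
\end{lemma}

\subsection{Choosing the weights}

Our first choice ignores $Z$. If $\sum_{i\in P}\tau_i^2\ge\lambda/2$, let
$W_*=\tau_P\tau_P^T$, where $\tau_P$ is $\tau$ with its unkeyed coordinates set
to zero. Otherwise let $W_*=g_1g_2^T+g_2g_1^T$, where $g_l$ is $\hc_l$ with its
keyed coordinates set to zero.

\begin{lemma}\label{lem:large}
Under (C1) and (C2), $\E\{\hat\theta(W_*)-\theta\}^2\le C(n^{-1}+\lambda^{-2})$.
\end{lemma}

Our second choice uses a set $Z'\subseteq Z$. We assign numbers $f_{ij}=f_{ji}$
to its pairs, subject to
\begin{equation}\label{flow}
0\le f_{ij}\le\alpha_i\alpha_j,\qquad\sum_jf_{ij}\le\alpha_i\ \text{ for all }i.
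\end{equation}
Start from $f=0$, visit each pair of $Z'$ once, and raise $f_{ij}$ as far as
(\ref{flow}) permits. Then sort the pairs into three types according to their
number of keyed members, keep a type with the largest total, and reset $f$ to
zero on the others. Define
\[
w_{ij}=\frac{f_{ij}}{\sqrt{\alpha_i\alpha_j}},\qquad
s_i=\begin{cases}1,&i\in P,\\
(\hc_1)_i/\max(\tau_i,n^{-1/2}),&i\notin P,\end{cases}\qquad
W(Z')_{ij}=w_{ij}s_is_j,
\]
where $w_{ij}=0$ whenever $f_{ij}=0$. In particular $w$ vanishes on the diagonal
and outside $Z'$.

\begin{lemma}\label{lem:zeros}
If $\Psi_{ij}=0$ for all pairs in $Z'$ and $\gamma(Z')>0$, then
\[
\E\{\hat\theta(W(Z'))-\theta\}^2\le\frac Cn\Bigl\{1+\frac1{\gamma(Z')}\Bigr\}.
\]
\end{lemma}

To allow for false zeros we divide $Z$ into pieces.

\begin{lemma}\label{lem:split}
If $\Gamma>0$, then $Z$ has disjoint subsets $Z_1,\dots,Z_{2k+1}$ with
$\gamma(Z_j)\ge\Gamma/(4k+2)$ for every $j$.
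\end{lemma}

The final estimator of $\theta_X$ is $\hat\theta(W_*)$ if $\lambda^2\ge n\Gamma$,
and otherwise the median of the $2k+1$ estimators $\hat\theta(W(Z_j))$. We
estimate $\theta_Y$ in the same way, and $\theta_0$ by the squared sample
correlation in part $5$, truncated to $[c_0,1]$. Following (\ref{three}), we set
\[
\hat\rho=\min\{1,(\hat\theta_X\hat\theta_Y/\hat\theta_0)^{1/2}\}.
\]

\section{Examples}\label{sec:examples}

Let the two blocks have the same specification, with $k=0$. Suppose first that
all indicators are keyed and $\tau_i^2=p^{-1/2}$. Then $\lambda^2=p$, and
Proposition~\ref{prop:equal} gives $\Gamma\asymp\nu_d(Z)/p$ with
$d=\lfloor\sqrt p\rfloor$. Theorem~\ref{thm} yields the following orders.
\begin{center}
\begin{tabular}{lccc}
Known zeros & $|Z|$ & $\lambda^2+n\Gamma$ & $\mathcal R$ when $p\asymp n^{1/3}$\\
\hline
none & $0$ & $p$ & $n^{-1/3}$\\
one pair & $1$ & $p+n/p$ & $n^{-2/3}$\\
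all pairs containing $X_1$ & $p-1$ & $p+n/\sqrt p$ & $n^{-5/6}$\\
disjoint pairs & $\lfloor p/2\rfloor$ & $p+n$ & $n^{-1}$
\end{tabular}
\end{center}
The last three patterns all identify $|\rho|$, but their rates differ. The last
has about half as many zeros as the one before it, yet it attains the same rate
as a fully diagonal error covariance.

Knowledge of signs can also change the rate. Let $\tau_i^2=n^{-5/4}$ and
$p\asymp n^{3/2}$ with $p\ge L_0n^{3/2}$, and let every indicator belong to $n$
pairs of $Z$. If all indicators are keyed, then $\Gamma\asymp1$ and
$\mathcal R\asymp n^{-1}$. If none is keyed, then $\alpha_i=n^{-3/2}$,
$\Gamma\asymp n^{-1/2}$ and $\mathcal R\asymp n^{-1/2}$. Enlarging $Z$ to all
pairs restores the rate $n^{-1}$ without any keying, although every loading is
far below its standard error.

\section{Commentary}\label{sec:comments}

\paragraph{Can PLS be used to estimate $|\rho|$?}
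Yes. Suitably weighted and corrected for attenuation, PLS weights give an
estimator with the minimax rate. No envelope structure is needed.

\paragraph{Many indicators or many zeros?}
These two sources of information contribute $\lambda^2$ and $n\Gamma$. Our
estimator uses only the larger one in each block, so by the lower bound combining
them can gain at most a constant factor.

\paragraph{Must the profile be known?}
The estimator uses $\tau$, which gives the loadings only to within a factor $K$.
Even this is unnecessary if $X_1$ and $Y_1$ are keyed markers with
$\tau_1^2\ge1/K$ and every nonzero $\tau_i$ exceeds $C_1\ell$, where
$\ell^2=\log\{n(p+r)\}/n$ and $C_1$ is large. To see this, compute $\hc$ from a
seventh part of the data with $V=Y_1$. By (\ref{chat}) below, with probability
$1-C/n$ we have $\hc=Ta+e$ with $c\le|T|\le2$ and $\max_i|e_i|\le C_2\ell$. On
this event $\hat\tau_i=|\hc_i|1\{|\hc_i|>C_2\ell\}$ satisfies
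$\hat\tau_i\asymp\tau_i$ for all $i$, and likewise in the $Y$ block. Replacing
$\tau$ by $\hat\tau$ changes $\lambda$ and $\Gamma$ by bounded factors, and
Theorem~\ref{thm} applies to the remaining data with a larger $K$.

\paragraph{What is not covered?}
We assume normality and keep $|\rho|$ away from zero. We have not determined the
sharp dependence on $k$, or the risk when (C1) or (C2) fails.

\appendix
\section{Proof of the upper bounds}

Constants in the proofs of the lemmas depend only on $K$. We use two standard
facts about a symmetric matrix $M$. First, if $z\sim N(\mu,\Sigma)$, then
\begin{equation}\label{qf}
\var(z^TMz)=4\mu^TM\Sigma M\mu+2\tr(M\Sigma M\Sigma).
\end{equation}
Second, if $z$ has independent centered coordinates whose sub-Gaussian norms are
bounded by a constant, the Hanson--Wright inequality (Rudelson and Vershynin,
2013, Theorem 1.1) states that
\begin{equation}\label{hw}
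\Pr(|z^TMz-\E z^TMz|>x)\le2\exp\{-c\min(x^2/\|M\|_F^2,\ x/\|M\|)\}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
If $\sum_{i\in P}\tau_i^2\ge1/K$, take $u=\tau_P/\|\tau_P\|$. Otherwise
$L=\sum_{i\notin P}\alpha_i\ge L_0$. Let $D$ be diagonal with
$D_{ii}=\min(1,n\tau_i^2)$ for $i\notin P$ and $D_{ii}=0$ for $i\in P$. Then
\[
a^TDa\asymp L,\qquad\|Da\|^2\lesssim L,\qquad\tr D^2\le nL.
\]
Write $\bX_0=\bxi a^T+\bE$. For a fixed unit vector $z\in\mathbb R^m$ we have
$\bE^Tz\sim N(0,\Psi)$. Apply (\ref{hw}) at each point of a $1/4$-net of the unit
sphere of size at most $9^m$. With probability at least $1-2e^{-m}$ this gives
\[
\|\bE D\bE^T-\tr(D\Psi)I\|\lesssim(m\,\tr D^2)^{1/2}+m\lesssim n\sqrt L.
\]
The same bound for $D^2$ gives $\|\bE D\|^2\lesssim nL$. Also, with probability
$1-C/n$, we have $\|\bxi\|^2\asymp n$ and $\|\bE Da\|^2\lesssim nL$. On these
events
\[
\|\bX_0D\bX_0^T-\tr(D\Psi)I-(a^TDa)\bxi\bxi^T\|\lesssim n\sqrt L,
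\]
while the rank one term has norm of order $nL$. If $L_0$ is large, a leading unit
eigenvector $z$ of $\bX_0D\bX_0^T$ therefore has $(z^T\bxi)^2\ge\|\bxi\|^2/2$.
The vector $\tilde u=D\bX_0^Tz=(\bxi^Tz)Da+D\bE^Tz$ then satisfies
\[
|a^T\tilde u|\ge cL\sqrt n-C\sqrt{nL},\qquad\|\tilde u\|\lesssim\sqrt{nL}.
\]
For large $L_0$, the choice $u=\tilde u/\|\tilde u\|$ gives
$|u^Ta|\gtrsim\sqrt L\ge1$.
\end{proof}

We next record the distribution of $\hc_l$. It does not depend on the scale of
$V$, so take $\var(V)=1$, and let $t=\corr(\xi,V)$, so that $t^2=\theta$. Since
$\epsilon_X$ is independent of $(\xi,V)$,
\begin{equation}\label{chat}
\hc_l=T_la+e_l,\qquad e_l\sim N(0,\Psi/m)\text{ independent of }T_l,\qquad
\E(T_l-t)^2\le3/m.
\end{equation}
Indeed $T_l=\bxi_l^T\bV_l/(\sqrt m\|\bV_l\|)$, which given $\bV_l$ is normal with
mean $t\|\bV_l\|/\sqrt m$ and variance $(1-t^2)/m$. In particular
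$\E T_l^2\le1$.

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
Condition on $W$, and suppose that $h=a^TWa\ne0$. The numerator of (\ref{ratio})
is
\[
A_1=T_3T_4h+T_3a^TWe_4+T_4a^TWe_3+e_3^TWe_4.
\]
By (\ref{chat}),
$\E(A_1-\theta h)^2\lesssim(h^2+\|Wa\|^2+\|W\|_F^2)/n$. The denominator $A_2$ has
mean $h+\tr(W\Psi)$. By (\ref{qf}) with $\Sigma=aa^T+\Psi$, its variance is
\[
\frac2m\{h^2+2a^TW\Psi Wa+\tr(W\Psi W\Psi)\}
\lesssim\frac{h^2+\|Wa\|^2+\|W\|_F^2}n.
\]
Finally,
\[
|\hat\theta(W)-\theta|\le2|A_1/h-\theta|+2|A_2/h-1|.
\]
If $|A_2/h-1|\ge1/2$, this holds because the left side is at most one. Otherwise
it follows from $A_1/A_2-\theta=\{(A_1/h-\theta)-\theta(A_2/h-1)\}/(A_2/h)$. Use
this bound when $|h|\ge h_0$, and bound the loss by one when $|h|<h_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:large}]
If $W_*=\tau_P\tau_P^T$, then $a^TW_*a\asymp\lambda^2$,
$\tr(W_*\Psi)\lesssim\lambda$, $\|W_*a\|^2\lesssim\lambda^3$ and
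$\|W_*\|_F\le\lambda$. Lemma~\ref{lem:ratio} and $\lambda\ge1/K$ give the claim.

In the other case, let $a_0$ be $a$ with its keyed coordinates set to zero, so
that $\|a_0\|^2\asymp\lambda$. By (\ref{chat}),
$\E(g_l^Ta/\|a_0\|^2-t)^2\lesssim1/n$. Since $|t|\ge\sqrt{c_0}$, Chebyshev's
inequality shows that $|a^TW_*a|=2|g_1^Ta||g_2^Ta|\ge c\lambda^2$ with
probability $1-C/n$. By (C2),
\[
\E(g_l^Ta)^2\lesssim\lambda^2,\qquad
\E\|g_l\|^2\lesssim\lambda+p_0/n\lesssim\sqrt n\,\lambda,\qquad
\|\E g_lg_l^T\|_F^2\lesssim\lambda^2+p_0/n^2\lesssim\lambda^2.
\]
The independence of $g_1$ and $g_2$ now gives
\[
\E\,\tr^2(W_*\Psi)=4\E(g_1^T\Psi g_2)^2\lesssim\lambda^2,\qquad
\E\|W_*a\|^2\lesssim\sqrt n\,\lambda^3,\qquad
\E\|W_*\|_F^2\lesssim n\lambda^2.
\]
Lemma~\ref{lem:ratio} bounds the risk by
$C\{n^{-1}+\lambda^{-2}+(\lambda\sqrt n)^{-1}\}\lesssim n^{-1}+\lambda^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zeros}]
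At the end of the pass through $Z'$, let $S$ be the set of $i$ with
$\sum_jf_{ij}=\alpha_i$. Every pair of $Z'$ that avoids $S$ has
$f_{ij}=\alpha_i\alpha_j$. Using this $S$ in (\ref{gamma}) shows that
$\gamma(Z')$ is at most twice the total of $f$ over pairs. The total $\Phi$ that
remains after two types are discarded therefore satisfies
$\Phi\ge\gamma(Z')/6$.

By (\ref{chat}), $c\le|T_1|\le2$ with probability $1-C/n$. Condition on such a
value of $T_1$. Then $s$ is Gaussian, possibly degenerate, and
$\E s_i^4\lesssim1$. Put $z_i=s_ia_i$ and $\mu=\E z$. For $i\in P$ we have
$\mu_i=a_i$, and for $i\notin P$ we have
$\mu_i=T_1a_i^2/\max(\tau_i,n^{-1/2})$. In both cases
$|\mu_i|\asymp\sqrt{\alpha_i}$. All retained pairs are of one type, so the
products $\mu_i\mu_j$ over these pairs have a common sign. Together with
(\ref{flow}) this gives
\[
|\mu^Tw\mu|\asymp\Phi,\qquad
\|w\|_F^2=\sum_{i,j}\frac{f_{ij}^2}{\alpha_i\alpha_j}\le2\Phi,\qquad
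\|w\mu\|^2\lesssim\sum_i\frac{(\sum_jf_{ij})^2}{\alpha_i}\le2\Phi,
\]
where terms with a zero denominator are omitted.

The covariance matrix of $z$ is $D_0\Psi D_0/m$ for a diagonal matrix $D_0$ with
$\|D_0\|\le K$. Write $W=W(Z')$. Since $w$ is supported on true zeros, both
$\tr(W\Psi)$ and $\tr(wD_0\Psi D_0)$ vanish. Thus $a^TWa=z^Twz$ has mean
$\mu^Tw\mu$, and by (\ref{qf}) its variance is at most $C\Phi/n$. Hence
$\Pr(|a^TWa|<c\Phi)\lesssim1/(n\Phi)$.

Next, $\E\|W\|_F^2\lesssim\|w\|_F^2\lesssim\Phi$. Also $(Wa)_i=s_i(wz)_i$, and a
Gaussian variable has fourth moment at most three times its squared second
moment. By Cauchy--Schwarz,
\[
\E\|Wa\|^2\lesssim\E\|wz\|^2\lesssim\|w\mu\|^2+\|w\|_F^2/n\lesssim\Phi.
\]
The proof of Lemma~\ref{lem:ratio} conditions on $W$, so that lemma also holds
given $T_1$. Apply it with $h_0=c\Phi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
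The function $\gamma$ is monotone. It is also subadditive, as one sees by taking
the union of two minimizing sets $S$. Let $g=\Gamma/(4k+2)$. If $2k+1$ single
pairs each have $\gamma\ge g$, use them. Otherwise delete all such pairs. At most
$2k$ are deleted, so the rest of $Z$ has $\gamma\ge\Gamma$. Now repeatedly remove
an inclusion-minimal subset with $\gamma\ge g$. By subadditivity each removed
subset has $\gamma<2g$. After at most $2k$ removals the remainder still has
$\gamma\ge\Gamma-4kg>g$, so $2k+1$ removals are possible.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm}]
Consider $N>2k$ estimators $\hat\theta(W(Z_j))$ based on disjoint subsets of $Z$,
and call $j$ valid if $Z_j$ contains no false zero. At most $k$ indices are
invalid. At least $N/2$ of the estimators lie weakly on each side of their
median, so at least $N/2-k$ valid ones are as far from $\theta$ as the median is.
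Hence
\begin{equation}\label{median}
(\mathrm{median}-\theta)^2\le\frac1{N/2-k}
\sum_{j\text{ valid}}\{\hat\theta(W(Z_j))-\theta\}^2.
\end{equation}
Take $N=2k+1$. Lemmas~\ref{lem:zeros} and \ref{lem:split} bound the risk of the
median by $C\{n^{-1}+(n\Gamma)^{-1}\}$. With Lemma~\ref{lem:large} this gives
\[
\E(\hat\theta_X-\theta_X)^2\lesssim n^{-1}+(\lambda_X^2+n\Gamma_X)^{-1},
\]
and similarly for $Y$. The sample correlation gives
$\E(\hat\theta_0-\theta_0)^2\lesssim1/n$. The map
$(\theta_X,\theta_Y,\theta_0)\mapsto(\theta_X\theta_Y/\theta_0)^{1/2}$ is
Lipschitz on $[c_0,1]^3$. Finally, the event on which Lemma~\ref{lem:pilot} fails
adds at most $C/n$ to the risk.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

We use Le Cam's method (Tsybakov, 2009, Chapter 2). If $|\rho|$ equals $\rho_0$
under one prior on $\mathcal M$ and $\rho_1$ under another, and the two marginal
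laws of the data are within total variation distance $1/2$, then
$\mathcal R\ge(\rho_0-\rho_1)^2/16$.

To obtain the term $1/n$, take loadings equal to the profiles, identity error
covariances, and $\rho=3/4$ or $3/4+c/\sqrt n$. Even if $(\xi,\eta)$ is observed,
the Kullback--Leibler (KL) divergence is $O(c^2)$.

By symmetry it remains to prove $\mathcal R\gtrsim(\lambda^2+n\Gamma)^{-1}$ for
the $X$ block. We may assume $\Gamma\le1$, since otherwise this term is at most
$1/n$. For a small constant $\delta>0$ put
\[
\varepsilon=\delta(\lambda^2+n\Gamma)^{-1/2},\qquad
\kappa=\varepsilon/(1+\varepsilon).
\]
Then $\varepsilon\lambda\le\delta$, $n\varepsilon^2\Gamma\le\delta^2$ and
$\varepsilon\le K\delta$. The constants below do not depend on $\delta$.

\subsection{Two priors}\label{app:priors}

Let $F$ and $S$ attain the minima in (\ref{gamma}). Split $F$ into disjoint sets
$F_0$ and $F_1$, each of size at most $k$. Let $H$ consist of the pairs of
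$Z\setminus F$ with both members or neither member in $S$. Then
\begin{equation}\label{costs}
\sum_{i\in S}\alpha_i\le\Gamma,\qquad
\sum_{\{i,j\}\in H}\alpha_i\alpha_j\le\Gamma+\Gamma^2\le2\Gamma.
\end{equation}
Define three symmetric matrices. For all $i,j$, including $i=j$, let
\[
M_{ij}=\begin{cases}\varepsilon,&i,j\notin S,\\
-\kappa-\kappa^2,&i,j\in S,\\ 0,&\text{otherwise}.\end{cases}
\]
Let $B$ agree with $M$ on $H$ and vanish elsewhere. Let $\Omega$ agree with $M$
on $F_0$, vanish at the other off-diagonal positions, and have
$\Omega_{ii}=\sum_{j\ne i}|\Omega_{ij}|$. Then $|B_{ij}|\le2\varepsilon$, and
$\Omega$ is positive semidefinite with at most $2k$ nonzero rows and entries
$O(\varepsilon)$.

Call $i$ \emph{weak} if $i\notin P$ and $n\tau_i^2<1$. Under both priors, let the
$\sigma_i$ be independent uniform signs for weak $i$, and let $\sigma_i=1$
otherwise. Put $x_i=\sigma_i\tau_i$, $D_x=\diag(x)$ and
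$\Delta(\sigma)=D_xBD_x$. Then $\|\Delta(\sigma)\|_F\le2\delta$.

Given $\sigma$, generate an observation under hypothesis $l\in\{0,1\}$ as
follows. Take independent $\xi_0,\zeta\sim N(0,1)$, $\omega\sim N(0,\Omega)$,
$e\sim N(0,I+l\Delta(\sigma))$ and $\epsilon_Y\sim N(0,I)$, and set
\begin{equation}\label{hyp}
X_i=x_i(\xi_0+\omega_i-l\kappa1_{\{i\in S\}}\zeta)+e_i,\qquad
Y=\tau_Y(\xi_0+\zeta)/\sqrt2+\epsilon_Y,
\end{equation}
where $\tau_Y$ is the profile of the $Y$ block. Comparing covariance matrices
shows that $(X,Y)$ follows (\ref{model}) with $b=\tau_Y$, $\Psi_Y=I$ and
\begin{align*}
l=0:&\quad\rho_0=2^{-1/2},&&a=x,&&\Psi=I+D_x\Omega D_x,\\
l=1:&\quad\rho_1=\{2(1+\varepsilon)\}^{-1/2},&&
a_i=(1+\varepsilon)^{\pm1/2}x_i,&&\Psi=I+D_x(\Omega+B-M)D_x,
\end{align*}
where the exponent is negative for $i\in S$ and positive otherwise. For $l=1$
this uses $\rho_1a_i=x_i(1-\kappa1_{\{i\in S\}})/\sqrt2$ and
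$a_ia_j=x_ix_j(1+\kappa^21_{\{i,j\in S\}}+M_{ij})$.

Under hypothesis $l$, the matrix $\Psi$ vanishes on $Z\setminus F_l$, and
$\|\Psi-I\|_F\lesssim\varepsilon\lambda\le\delta$. For small $\delta$ both priors
are therefore supported on $\mathcal M$. Since
$\rho_0-\rho_1\asymp\varepsilon$, it suffices to bound the total variation
distance between the two marginal laws by $1/2$.

\subsection{The distance between the marginal laws}

Reveal the $n$ values of $(\xi_0,\zeta,\omega,Y)$. They have the same law under
both hypotheses and are independent of $\sigma$ and $e$, so we may condition on
them. At most $2k+2$ of the $n$-vectors
$\bxi_0,\boldsymbol\zeta,\boldsymbol\omega_1,\dots,\boldsymbol\omega_p$ are
nonzero. By Markov's inequality their squared norms sum to at most $Cn$ with
probability at least $0.9$. We work on this event.

Rotate $\mathbb R^n$ so that these vectors are supported on the first
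$\min(n,2k+2)$ coordinates. The rotated data matrix of $X$ splits into these
first rows, $\bX'$, and the remaining $N\le n$ rows, $\bX''$. Given $\sigma$, all
rows are independent with covariance $I+l\Delta(\sigma)$. The matrix $\bX''$ has
mean zero, and column $i$ of $\bX'$ has mean $\sigma_i\mu_i^{(l)}$, where
$\mu_i^{(l)}$ does not depend on $\sigma$ and
\begin{equation}\label{means}
\|\mu_i^{(l)}\|^2\lesssim n\tau_i^2,\qquad
\|\mu_i^{(1)}-\mu_i^{(0)}\|^2\lesssim n\varepsilon^2\tau_i^21_{\{i\in S\}}.
\end{equation}

\paragraph{Step 1.}
Under hypothesis $1$, replace the covariance of the rows of $\bX'$ by $I$. For
each $\sigma$ the KL divergence between the original and modified laws is at most
$(2k+2)\|\Delta(\sigma)\|_F^2\lesssim\delta^2$. By Pinsker's inequality and
convexity, the marginal law moves by $O(\delta)$ in total variation. We use the
modified hypothesis from now on. The pairs $(\sigma_i,\bX_i')$, where $\bX_i'$ is
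the $i$th column, are now independent under both hypotheses.

\paragraph{Step 2.}
We compare the two laws of $\bX'$. Columns outside $S$ have identical laws. If
$i\in S$ is not weak, then $\alpha_i=\tau_i^2$, and by (\ref{means}) the KL
divergence for that column is $O(n\varepsilon^2\alpha_i)$.

If $i\in S$ is weak, write $\mu,\mu'$ for $\mu_i^{(0)},\mu_i^{(1)}$. Their norms
are at most $J=C\sqrt n\,\tau_i\le C$. Under hypothesis $0$ the column has density
\[
q_\mu(g)=\phi(g)e^{-\|\mu\|^2/2}\cosh(\mu^Tg)\ge c\,\phi(g),
\]
where $\phi$ is the standard normal density. Under hypothesis $1$ it has density
$q_{\mu'}$. Since $\int q_\mu q_{\mu'}/\phi=\cosh(\mu^T\mu')$, the $\chi^2$
divergence is at most a constant times
\[
\int\frac{(q_\mu-q_{\mu'})^2}\phi
=\sum_{j\ge1}\frac{\|\mu^{\otimes2j}-\mu'^{\otimes2j}\|^2}{(2j)!}
\le\sum_{j\ge1}\frac{(2j)^2J^{4j-2}}{(2j)!}\|\mu-\mu'\|^2
\lesssim n^2\varepsilon^2\tau_i^4=n\varepsilon^2\alpha_i.
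\]
The KL divergence is bounded by the $\chi^2$ divergence and adds over columns. By
(\ref{costs}) its total is $O(\delta^2)$, so the laws of $\bX'$ are within
$O(\delta)$ in total variation.

\paragraph{Step 3.}
We compare the conditional laws of $\bX''$ given $\bX'$. Under hypothesis $0$ its
entries are independent standard normal variables. Under hypothesis $1$ its law
is a mixture over the posterior distribution of $\sigma$, which is a product
measure. Let $\chi^2$ be the divergence of this mixture from the standard normal
law, averaged over $\bX'$ under hypothesis $1$. The usual second moment
calculation for Gaussian covariance mixtures (as in Cai and Zhou, 2012) gives
\[
1+\chi^2=\E\det\{I-\Delta(\sigma)\Delta(\sigma')\}^{-N/2},
\]
where $\sigma$ and $\sigma'$ are independent posterior draws given $\bX'$.

Put $y_i=\tau_i^2\sigma_i\sigma_i'$. After averaging over $\bX'$, the $y_i$ are
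independent. If $i$ is not weak, then $y_i=\alpha_i$. If $i$ is weak, then
(\ref{means}) gives
\[
\E\sigma_i\sigma_i'=\E\tanh^2(\mu_i^{(1)T}\bX_i')
\le\|\mu_i^{(1)}\|^2+\|\mu_i^{(1)}\|^4\lesssim n\tau_i^2.
\]
Hence $0\le\E y_i\lesssim\alpha_i$ for all $i$. In particular, every monomial in
$y$ has nonnegative expectation.

With $D_y=\diag(y)$, cyclicity of the trace gives
\begin{equation}\label{series}
\det\{I-\Delta(\sigma)\Delta(\sigma')\}^{-N/2}
=\exp\Bigl[\frac N2\sum_{j\ge1}\frac{\tr\{(BD_y)^{2j}\}}j\Bigr].
\end{equation}
Let $A$ be the adjacency matrix of $H$, and put $Q(y)=4\varepsilon^2y^TAy$.
Expand $\tr\{(BD_y)^{2j}\}$ as a sum over closed walks of length $2j$. Bound
alternate factors $|B_{ii'}|$ by $2\varepsilon A_{ii'}$, and the others by
$2\varepsilon$. This shows that each coefficient of this polynomial in $y$ is
bounded in absolute value by the corresponding coefficient of $Q(y)^j$. The
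exponential series has positive coefficients, so the coefficients of
(\ref{series}) are bounded in the same way by those of
\[
\exp\Bigl\{\frac N2\sum_{j\ge1}\frac{Q(y)^j}j\Bigr\}=\{1-Q(y)\}^{-N/2}.
\]
These series converge absolutely, because
$Q(|y_1|,\dots,|y_p|)\le4\varepsilon^2\lambda^2\le1/2$. As all monomials have
nonnegative expectation, we conclude that
\begin{equation}\label{chi}
1+\chi^2\le\E\{1-Q(y)\}^{-N/2}\le\E\exp\{n|Q(y)|\}.
\end{equation}

Write $y=\bar y+y^\circ$ with $\bar y=\E y$. For all $i$ we have
$|y_i^\circ|\le2(\alpha_i/n)^{1/2}$, since $y_i^\circ=0$ unless $i$ is weak. We
bound the three parts of $y^TAy$ using (\ref{costs}). First,
$\bar y^TA\bar y\lesssim\Gamma$. Second, by Hoeffding's inequality
$\bar y^TAy^\circ$ has squared sub-Gaussian norm at most a constant times
\[
\frac1n\sum_i\alpha_i\Bigl(\sum_jA_{ij}\alpha_j\Bigr)^2
\le\frac\lambda n\sum_{i,j}A_{ij}\alpha_i\alpha_j\le\frac{4\lambda\Gamma}n.
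\]
Third, $y^{\circ T}Ay^\circ$ has mean zero, and by (\ref{hw}) its sub-exponential
norm is at most a constant times
$n^{-1}(\sum_{i,j}A_{ij}\alpha_i\alpha_j)^{1/2}\le2\sqrt\Gamma/n$. Here the
sub-exponential norm is $\|G\|_{\psi_1}=\inf\{s>0:\E e^{|G|/s}\le2\}$. Therefore
\[
\|nQ(y)\|_{\psi_1}\lesssim n\varepsilon^2\Gamma+
\varepsilon^2\sqrt{n\lambda\Gamma}+\varepsilon^2\sqrt\Gamma\lesssim\delta^2.
\]
If $\|G\|_{\psi_1}\le s\le1$, Jensen's inequality gives $\E e^{|G|}\le2^s$. So
(\ref{chi}) yields $\chi^2\lesssim\delta^2$. The average total variation distance
between the conditional laws of $\bX''$ is thus $O(\delta)$.

Adding the three steps and the probability of the excluded event, the marginal
laws are within $0.1+C\delta$ in total variation. This is at most $1/2$ for small
$\delta$, which completes the proof of Theorem~\ref{thm}. \qed

\section{Supporting results}

\begin{proof}[Proof of Corollary \ref{cor:id}]
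For large $n$, (C1) and (C2) hold and $\alpha_i=\tau_i^2$ for all $i$. Then
$\Gamma>0$ exactly when $Z$ has at least $2k+1$ pairs with $\tau_i\tau_j>0$. If
this holds in both blocks, Theorem~\ref{thm} provides a consistent estimator, so
$|\rho|$ is identifiable. If it fails in the $X$ block, use the construction of
Appendix~\ref{app:priors} with $F=\{\{i,j\}\in Z:\tau_i\tau_j>0\}$,
$S=\emptyset$ and all $\sigma_i=1$. Then $\Delta(\sigma)=0$, and the two laws in
(\ref{hyp}) coincide although $\rho_0\ne\rho_1$. The $Y$ block is treated in the
same way.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Each single pair has $\gamma=\min(\alpha_i,\alpha_j,\alpha_i\alpha_j)\ge c$, with
$c$ depending only on $K$. Take the $Z_j$ to be the $N=|Z|$ single pairs. By
Lemma~\ref{lem:zeros} and (\ref{median}), their median has risk at most
$C/(\beta n)$. The rest of the proof of the upper bound is unchanged, and (C2) is
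not used.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:equal}]
Let $Z'\subseteq Z$ attain $\nu=\nu_d(Z)$. Any set $S$ meets at most
$d|S|\le|S|/\alpha$ pairs of $Z'$, so its cost in (\ref{gamma}) is at least
$\alpha^2\nu$. Conversely, let $S$ be the set of indicators used exactly $d$
times in $Z'$. Then $|S|\le2\nu/d\le4\alpha\nu$. By maximality, every pair of $Z$
that avoids $S$ belongs to $Z'$. The cost of $S$ is therefore at most
$5\alpha^2\nu$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Bee, R. M., T. Koch and M. Eid (2023). A general theorem and proof for the
identification of composed CFA models. \emph{Psychometrika} 88, 1334--1353.
\item Cai, T. T. and H. H. Zhou (2012). Optimal rates of convergence for sparse
covariance matrix estimation. \emph{Annals of Statistics} 40, 2389--2420.
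\item Cook, R. D. and L. Forzani (2020). Fundamentals of path analysis in the
social sciences. arXiv:2011.06436.
\item Dijkstra, T. K. and J. Henseler (2015). Consistent partial least squares
path modeling. \emph{MIS Quarterly} 39, 297--316.
\item Du, H., H. Hu and S. Lepsveridze (2026). Optimal spectral algorithms for
correlated two-view models in high dimensions. arXiv:2605.19364.
\item Farn\`e, M. (2026). Structural latent dimension under declared links:
margins, tangent cones and detection limits. arXiv:2611.19322.
\item Han, C. (2008). Detecting invalid instruments using $L_1$-GMM.
\emph{Economics Letters} 101, 285--287.
\item Hui, B. S. and H. Wold (1982). Consistency and consistency at large of
partial least squares estimates. In \emph{Systems under Indirect Observation,
Part II}. Amsterdam: North Holland.
\item Kang, H., A. Zhang, T. T. Cai and D. S. Small (2016). Instrumental
variables estimation with some invalid instruments and its application to
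Mendelian randomization. \emph{Journal of the American Statistical Association}
111, 132--144.
\item Mergny, P. and L. Zdeborov\'a (2025). Spectral thresholds in correlated
spiked models and fundamental limits of partial least squares. arXiv:2510.17561.
\item Rademaker, M. E., F. Schuberth and T. K. Dijkstra (2019). Measurement error
correlation within blocks of indicators in consistent partial least squares:
issues and remedies. \emph{Internet Research} 29, 448--463.
\item Reilly, T. (1995). A necessary and sufficient condition for identification
of confirmatory factor analysis models of factor complexity one.
\emph{Sociological Methods \& Research} 23, 421--441.
\item Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and
sub-gaussian concentration. \emph{Electronic Communications in Probability} 18,
no.~82.
\item Stanghellini, E. (1997). Identification of a single-factor model using
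graphical Gaussian rules. \emph{Biometrika} 84, 241--244.
\item Sturma, N., M. Kranzlmueller, I. Portakal and M. Drton (2025). Matching
criterion for identifiability in sparse factor analysis. arXiv:2502.02986.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
New York: Springer.
\item Vicard, P. (2000). On the identification of a single-factor model with
correlated residuals. \emph{Biometrika} 87, 199--205.
\item Wegelin, J. A. and T. S. Richardson (2001). Cross-covariance modelling via
DAGs with hidden variables. In \emph{Proceedings of the Seventeenth Conference on
Uncertainty in Artificial Intelligence}. arXiv:1301.2316.
\end{list}

\end{document}
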